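# The Regularizer Induced by Reweighted Low-Rank Factorization Is a Minimum-Weight Matching of the Singular Values

Claude

*Autonomous unpublished manuscript*

**Abstract**—Reweighted low-rank factorization replaces the reweighted nuclear norm of a matrix by reweighted Frobenius norms of two factors. Horn's product inequality justifies this step for reweighting exponents $1/5\le p\le1$, but for smaller $p$ the step changes the regularizer. We determine the induced regularizer for every $0\le p\le1$ and every matrix size. It is the value of a minimum-weight matching of the singular values, where each pair cost is a one-variable infimum. The formula extends to t-product tensors, to nondecreasing reweighted Schatten penalties with equal factor exponents, and to the MCP, SCAD, Laplace and capped-$\ell_1$ penalties applied to products of factor singular values. For four bounded penalties it has a closed form, which charges saturated singular values only once per pair. Pairing is not automatic: for one concave penalty with three linear pieces, no bounded group size suffices.

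**Index Terms**—Low-rank recovery, matrix and tensor factorization, reweighted nuclear norm, Horn's problem, weighted matching.

## I. INTRODUCTION

Low-rank regularization is a standard way to restore an image from incomplete or corrupted data. Penalizing the singular values directly requires decompositions of a large matrix, so many methods write $X=UV$ and penalize two thin factors. The image is then regularized by the smallest factor penalty among all its factorizations. We call this function the *induced regularizer*.

Squared Frobenius norms of the factors induce the nuclear norm [2], and Schatten penalties on the factors induce Schatten quasi-norms [3], [4]. The weighted nuclear norm [5] and its reweighted version [6] reduce the shrinkage of large singular values through the weights $c(\sigma_i+\varepsilon)^{p-1}$, with $p=0$ and $0<p<1$, respectively. Chen et al. [1] factorize this penalty by giving both factors the weights $c(\sigma_i(U)\sigma_i(V)+\varepsilon)^{p-1}$. Their Theorem 1 states that this induces the reweighted nuclear norm for all $0<p\le1$.

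Identities of this kind rest on Horn's inequality [7],
$$\sum_i f(\sigma_i(UV))\le\sum_i f(\sigma_i(U)\sigma_i(V)),\tag{1}$$
which holds when $f(e^x)$ is convex and nondecreasing. Yue [8] proves a two-sided version under the same convexity condition. Wang et al. [9] recently extended the factorization of [1] to reweighted Schatten penalties and made the condition explicit. For the reweighted nuclear norm it reads $p\ge1/5$. Valtonen Örnhag et al. [10] handle all concave nondecreasing penalties, but with a different objective built from column norms.

These results do not say what the objective of [1] induces when $f(e^x)$ is not convex. A diagonal $2\times2$ example shows that (1) can then fail. Finding the true value requires minimizing a nonconvex function over a polyhedron whose defining inequalities couple all the singular values. We solve this problem, with the following contributions.

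1) Under a condition on three scalars, we prove that the induced regularizer is a minimum-weight matching of the singular values. This is the best possible replacement for the left side of (1) at every matrix.

2) We verify the condition for the penalty of [1] for all $0\le p\le1$, and for the penalties of [9] whenever they are nondecreasing. This evaluates the model of [9], with equal factor exponents, beyond the range treated there.

3) We derive a closed form and a pairwise denoising rule for four bounded penalties, including the case $p=0$. We also determine the worst-case gap from the intended regularizer.

4) We show that concavity alone does not suffice. A concave penalty with three linear pieces can couple arbitrarily many singular values.

The proofs use the solution of Horn's problem [11]–[13] and its multiplicative form [14], [15]. Two further ingredients are classical: a perturbation argument going back to Horn [16], and the decomposition of two projections [17]. Sums of two matrices with equal spectra are studied for a different purpose in [18].

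Section II formulates the problem and Section III gives the formula. Section IV analyzes it, Section V gives examples, and Section VI concludes. The longer proofs are in the Supplementary Material that follows.

*Notations*—Singular values and spectra are listed in nonincreasing order, and singular values are padded with zeros when needed. Images and factors are real. Complex Hermitian matrices appear only in proofs. The $l$th frontal slice of a tensor $\mathcal X$ after the discrete cosine transform (DCT) along mode 3 is $\bar X^{(l)}$.

## II. PROBLEM FORMULATION

### A. Single Channel Images

Let $X\in\mathbb R^{n_1\times n_2}$, $U\in\mathbb R^{n_1\times r}$ and $V\in\mathbb R^{r\times n_2}$, with $r\ge\operatorname{rank}X$. Fix $c,\varepsilon>0$, $0<q\le1$ and $0\le p\le1$, and define
$$f_{p,q}(t)=c\,t^q(t+\varepsilon)^{p-1},$$
$$\Omega(U,V)=\frac12\sum_{i=1}^r w_i\big(\sigma_i^{2q}(U)+\sigma_i^{2q}(V)\big),\qquad w_i=c\big(\sigma_i(U)\sigma_i(V)+\varepsilon\big)^{p-1}.$$
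For $q=1$, the sum $\sum_if_{p,1}(\sigma_i(X))$ is the reweighted nuclear norm, and $\Omega=\frac12(\|U\|_{w,F}^2+\|V\|_{w,F}^2)$ is the objective of [1]. General $q$ gives the objective of [9] with equal factor exponents, up to a constant multiple. The letters $p$ and $q$ are interchanged in [9].

For any data term $\ell$ and any $\lambda>0$,
$$\inf_{U,V}\{\lambda\Omega(U,V)+\ell(UV)\}=\inf_{\operatorname{rank}X\le r}\Big\{\lambda\inf_{UV=X}\Omega(U,V)+\ell(X)\Big\}.$$
Our task is to evaluate the inner infimum.

More generally, a *penalty* is a continuous nondecreasing function $f:[0,\infty)\to[0,\infty)$ with $f(0)=0$. Put $f_\infty=\sup f$, which may be infinite, and put $\phi(x)=f(e^x)$. Define
$$\|X\|_f=\sum_if(\sigma_i(X)),\qquad R_f(X)=\inf_{UV=X}\sum_{i=1}^rf\big(\sigma_i(U)\sigma_i(V)\big).$$
Call a factorization *balanced* if $\sigma(U)=\sigma(V)$. The arithmetic–geometric mean inequality gives
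$$\Omega(U,V)\ge\sum_if_{p,q}\big(\sigma_i(U)\sigma_i(V)\big),\tag{2}$$
with equality for balanced factors.

### B. Multichannel Images

The DCT-based t-product $\mathcal X=\mathcal U*\mathcal V$ means that $\bar X^{(l)}=\bar U^{(l)}\bar V^{(l)}$ for $l=1,\dots,n_3$. The tensor objective is
$$\Omega(\mathcal U,\mathcal V)=\frac1{n_3}\sum_l\Omega(\bar U^{(l)},\bar V^{(l)}).$$
A factorization of width $r$ exists when $r$ is at least the tubal rank $\max_l\operatorname{rank}\bar X^{(l)}$.

## III. THE REGULARIZER INDUCED BY BILINEAR FACTORIZATION

### A. Matching Formula for Single Channel Images

For $a,b\ge0$, define the pair cost
$$h(a,b)=\inf\{f(s)+f(t):\ s\ge\max\{a,b\},\ 0\le t\le s,\ st=ab\}.\tag{3}$$
Thus two singular values may move apart while keeping their product. For a finite nonnegative list $\sigma$, define
$$M_f(\sigma)=\min_\Pi\Big\{\sum_{\{i,j\}\in\Pi}h(\sigma_i,\sigma_j)+\sum_{\{i\}\in\Pi}f(\sigma_i)\Big\},$$
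where $\Pi$ ranges over partitions of the indices into pairs and singletons.

**Definition 1:** A penalty is *admissible* if there are no three distinct reals $x_1,x_2,x_3$, each with $\phi(x_j)<f_\infty$, such that
$$\sum_{j=1}^3\phi(x_j+y_j)\ge\sum_{j=1}^3\phi(x_j)\quad\text{for all sufficiently small }y\text{ with }y_1+y_2+y_3=0.\tag{4}$$

Admissibility is unchanged by positive rescaling of $f$ or of its argument.

**Theorem 1:** Let $f$ be admissible. For every $X$ and every $r\ge\operatorname{rank}X$,
$$R_f(X)=M_f(\sigma(X)).$$
The infimum is unchanged when restricted to balanced factors. If $f$ is unbounded, balanced factors attain it.

*Proof:* See Parts A–C of the Supplementary Material. ∎

**Theorem 2:** Let $0<q\le1$ and $1-q\le p\le1$. Then $f_{p,q}$ is admissible, and for every $r\ge\operatorname{rank}X$,
$$\inf_{UV=X}\Omega(U,V)=M_{f_{p,q}}(\sigma(X)).\tag{5}$$
In particular, (5) holds for the objective of [1] for all $0\le p\le1$.

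*Proof:* Part D proves admissibility. Then (5) follows from (2) and Theorem 1. ∎

When $p\ge1-4q^2/(1+4q)$, the function $\phi$ is convex. Then $h(a,b)=f(a)+f(b)$, and (5) reduces to the equal-exponent identity in [9]. Below this bound, $\phi$ is strictly concave on an interval, so $h(a,a)<2f(a)$ for some $a$. For $0<p<1/5$, formula (5) therefore corrects [1, Theorem 1].

The excluded range $p<1-q$ is degenerate. There $f_{p,q}(t)\to0$ as $t\to\infty$, and the construction in Part B gives $\inf\Omega=0$ for every matrix of even rank.

Theorem 1 also covers common bounded penalties [19]. In unit scale these are:

- capped $\ell_1$: $f(t)=\min\{t,1\}$;
- minimax concave penalty (MCP): $f(t)=1-(1-t)_+^2$;
- Laplace: $f(t)=1-e^{-t}$;
- Geman: $f(t)=t/(1+t)$, which is $f_{0,1}$;
- smoothly clipped absolute deviation (SCAD): $f'(t)=\min\{1,(a-t)_+/(a-1)\}$, with $a>2$.

In each case, $tf'(t)$ takes every value at most twice on $\{t>0:f(t)<f_\infty\}$. Condition (4) forces $\phi'(x_1)=\phi'(x_2)=\phi'(x_3)$, so all five are admissible.

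**Corollary 1:** For the capped-$\ell_1$, MCP, Laplace and Geman penalties,
$$R_f(X)=\sum_{j\ge1}\min\big\{f_\infty,\ f(\sigma_{2j-1}(X))+f(\sigma_{2j}(X))\big\}.\tag{6}$$

*Proof:* See Part E. ∎

If every nonzero singular value lies in the flat part of MCP or capped $\ell_1$, the intended penalty is $f_\infty\operatorname{rank}X$. The induced penalty is only $f_\infty\lceil\operatorname{rank}(X)/2\rceil$.

**Corollary 2:** Let $f$ be one of the four penalties in Corollary 1, and let $r\ge\min\{n_1,n_2\}$. Write $y_i=\sigma_i(Y)$ and $E(y)=\min_{x\ge0}\{\lambda f(x)+\frac12(x-y)^2\}$. Then
$$\min_X\Big\{\lambda R_f(X)+\frac12\|X-Y\|_F^2\Big\}=\sum_{j\ge1}\min\{\lambda f_\infty,\ E(y_{2j-1})+E(y_{2j})\}.$$
One minimizer uses the singular vectors of $Y$. It keeps both members of a pair unchanged when the first alternative is smaller, and otherwise uses the two scalar minimizers.

*Proof:* Combine (6) with Mirsky's inequality $\|X-Y\|_F^2\ge\sum_i(\sigma_i(X)-y_i)^2$ [20], and minimize over each pair. This gives the lower bound. The stated matrix attains it, by Theorem 1 applied with the same pairs. ∎

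### B. Matching Formula for Multichannel Images

**Corollary 3:** For $p,q$ as in Theorem 2 and $r$ at least the tubal rank,
$$\inf_{\mathcal U*\mathcal V=\mathcal X}\Omega(\mathcal U,\mathcal V)=\frac1{n_3}\sum_{l=1}^{n_3}M_{f_{p,q}}\big(\sigma(\bar X^{(l)})\big).$$

*Proof:* The DCT is real and invertible, so the transformed slices of the factors can be chosen independently. Apply Theorem 2 to each slice. ∎

## IV. ANALYSIS

### A. Complexity Analysis

For a matrix of rank $k$, Algorithm 1 needs its SVD, $\binom k2$ one-variable minimizations, and one weighted matching on $k$ vertices. Given the pair costs, the matching takes polynomial time [21]. The value does not depend on the width $r\ge k$.

> **Algorithm 1:** Evaluation of $R_f(X)$ for admissible $f$.
>
> 1. Compute the nonzero singular values $\sigma_1,\dots,\sigma_k$.
> 2. Compute $g_{ij}=f(\sigma_i)+f(\sigma_j)-h(\sigma_i,\sigma_j)$ for $i<j$.
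> 3. Find a matching of maximum total weight $g$.
>
> **Output:** $\|X\|_f-g$.

### B. Gap Analysis

**Theorem 3:**

1. Let $f$ be admissible and positive on $(0,\infty)$, and put $\kappa_f=\inf_{a,b>0}h(a,b)/(f(a)+f(b))$. Then $\kappa_f\ge1/2$ and
$$\kappa_f\|X\|_f\le R_f(X)\le\|X\|_f.$$
The constant $\kappa_f$ is optimal whenever $n_1,n_2,r\ge2$.

2. Fix $c$ and a matrix $X$ of rank $k$, and take $f=f_{p,1}$. Let $p\downarrow0$ and $\varepsilon\downarrow0$ with $\varepsilon^{-p}\to\tau\in[1,\infty]$. Then $\|X\|_f\to ck$, whereas
$$R_f(X)\to c\big(\min\{2,\tau\}\lfloor k/2\rfloor+(k\bmod2)\big).$$

*Proof:* See Part F. ∎

The constant $\kappa_{f_{p,1}}$ does not depend on $\varepsilon$. Taking $\varepsilon=p$ and $k=2$ shows that it tends to $1/2$ as $p\downarrow0$.

### B. The Role of Admissibility

**Theorem 4:** Let $f(t)=\min\{t,\ 1+t/e,\ 2+t/e^2\}$, and compute $R_f$ with square factors. For every $k\ge1$ there is a positive diagonal matrix $X$ of order $3k$ with the following property. For every partition of its diagonal into $m\ge2$ nonempty groups, forming diagonal matrices $X_1,\dots,X_m$,
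$$R_f(X)<R_f(X_1)+\dots+R_f(X_m).$$

*Proof:* See Part G. ∎

Thus, for general concave increasing penalties, Theorem 1 cannot be repaired by replacing pairs with groups of any fixed size.

## V. EXAMPLES

### A. Small Reweighting Exponents

Take $q=c=1$, $\varepsilon=10^{-8}$, $p=0.01$ and $X=I_2$. The reweighted nuclear norm is approximately $2$. The factors $U=\operatorname{diag}(10^5,10^{-5})$ and $V=U^{-1}$ give
$$\Omega(U,V)=f(10^{10})+f(10^{-10})\approx1.267.$$
The main experiments of [1] use $p=0.5$ and $p=0.8$, where the factorization is exact.

### B. Denoising

Take MCP with $\lambda=1/2$, so that $E(y)=\frac12\min\{1,y^2\}$. Apart from ties, the intended model keeps $y_i$ exactly when $y_i>1$. The induced model keeps a pair exactly when $y_{2j-1}^2+y_{2j}^2>1$. For $Y=\operatorname{diag}(2,0.1)$, the first returns $\operatorname{diag}(2,0)$ and the second returns $Y$. In the factor variables, the second solution is approached along an unbounded minimizing sequence.

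## VI. CONCLUSION

For every $0\le p\le1$, reweighted bilinear factorization induces a matching cost on the singular values. The same holds for every admissible penalty applied to products of factor singular values, while other concave penalties can couple arbitrarily large groups. These results describe global infima. They do not describe the iterates of algorithms that freeze the weights, and they do not evaluate the model of [9] with unequal factor exponents.

## SUPPLEMENTARY MATERIAL

### A. Preliminary Results

We use two published theorems.

**(H1)** [11], [12], [13, Theorem 1]. The ordered spectra $(\alpha,\beta,\gamma)$ of triples $(A,B,A+B)$ of Hermitian matrices of order $n$ form a closed convex polyhedral cone $\mathcal H_n$.

**(H2)** [14], [15, Theorem 4.2]. A triple belongs to $\mathcal H_n$ if and only if it equals $(\log\sigma(U),\log\sigma(V),\log\sigma(UV))$ for some invertible real matrices $U,V$ of order $n$.

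Define
$$\mathcal K(\gamma)=\{\xi:(\xi/2,\xi/2,\gamma)\in\mathcal H_n\}.$$
This set is closed, and its elements satisfy $\sum\xi_i=\sum\gamma_i$. The cone $\mathcal H_n$ is convex and symmetric in its first two arguments, which gives the following fact.

**(S)** If $A$, $B$ and $(A+B)/2$ have spectra $\alpha$, $\beta$ and $\gamma$, then $(\alpha+\beta)/2\in\mathcal K(\gamma)$.

By (H2) and (S), for invertible $X$, square factors and any penalty,
$$R_f(X)=\inf_{\xi\in\mathcal K(\gamma)}\sum_i\phi(\xi_i),\qquad\gamma=\log\sigma(X).\tag{7}$$

**Lemma 1:** For any penalty,
$$f(\max\{a,b\})\le h(a,b)\le\min\{f(a)+f(b),f_\infty\}.\tag{8}$$
The function $M_f$ is nondecreasing in each entry, lower semicontinuous, and unchanged by appending zeros.

*Proof:* The lower bound follows from $s\ge\max\{a,b\}$. The upper bounds follow by taking $s=\max\{a,b\}$ or letting $s\to\infty$. In particular, $h(a,0)=f(a)$, so zeros have no effect.

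If $a$ or $b$ decreases, a feasible pair $(s,t)$ becomes feasible again after decreasing $t$. Hence $h$ is nondecreasing.

Let $(a_j,b_j)\to(a,b)$, and choose feasible pairs $(s_j,t_j)$ with cost within $1/j$ of optimal. Along a subsequence on which $s_j\to\infty$, the lower limit of the cost is at least $f_\infty\ge h(a,b)$. Along a convergent subsequence, the limit is feasible for $(a,b)$. Thus $h$ is lower semicontinuous. Finite sums and minima preserve both properties. ∎

Call a Hermitian pair *irreducible* if it has no common invariant subspace other than zero and the whole space. Equivalently, every Hermitian matrix commuting with both is scalar.

**Lemma 2:** Let $(A,B)$ be irreducible. Let $A_1,B_1,C_1$ be Hermitian and sufficiently close to $A,B,A+B$, with $\operatorname{tr}C_1=\operatorname{tr}A_1+\operatorname{tr}B_1$. Then $C_1$ is the sum of a unitary conjugate of $A_1$ and a unitary conjugate of $B_1$.

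*Proof:* For skew-Hermitian $S,T$, the matrix
$$e^SA_1e^{-S}+e^TB_1e^{-T}-C_1$$
is traceless and Hermitian. At the unperturbed point, its differential in $(S,T)$ is $[S,A]+[T,B]$. A Hermitian $Z$ orthogonal to the range satisfies $[A,Z]=[B,Z]=0$, and hence is scalar. The differential is therefore onto the traceless Hermitian matrices, and the implicit function theorem applies. ∎

### B. Upper Bound in Theorem 1

Let $a\ge b>0$, and let $(s,t)$ be feasible in (3). Then $t\le b\le a\le s$. Put $D=\operatorname{diag}(\sqrt s,\sqrt t)$, and let $G$ be a plane rotation whose cosine is $(a-b)/(s-t)$. If $s=t$, take $G=I$. Direct calculation gives
$$\det(DGD)=ab,\qquad\|DGD\|_F^2=2st+(a-b)^2=a^2+b^2.$$
So the factors $D$ and $GD$ both have singular values $\sqrt s,\sqrt t$, and their product has singular values $a,b$.

Given a partition of the nonzero singular values of $X$, use these factors for each pair and two copies of $\sqrt{\sigma_i}$ for each singleton. Their direct sums $U_0,V_0$ are balanced. By the SVD, $X=LU_0V_0R^T$ for matrices $L,R$ with orthonormal columns. Pad $LU_0$ and $V_0R^T$ with zeros to width $r$.

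The cost of this balanced factorization is the sum of the chosen pair and singleton costs. Hence $R_f(X)\le M_f(\sigma(X))$. If $f$ is unbounded, the infimum in (3) is attained, so this construction attains $M_f(\sigma(X))$.

### C. Lower Bound in Theorem 1

Replacing $U,V$ by $(U^TU)^{1/2},(VV^T)^{1/2}$ preserves the nonzero singular values of both factors and of their product. We may then add $\delta I$ to each factor and let $\delta\downarrow0$, using Lemma 1. It therefore suffices to treat invertible square factors. By (7), we must prove
$$\inf_{\xi\in\mathcal K(\gamma)}\sum_{i=1}^n\phi(\xi_i)\ge M_f(e^\gamma).\tag{9}$$

We use induction on $n$. The cases $n=0,1$ are immediate. For $n\ge2$, take a minimizing sequence. Its first coordinate is at least the mean of $\gamma$, so we may assume that it converges to some $\bar\xi_1\in\mathbb R\cup\{\infty\}$. Set $\phi(\infty)=f_\infty$.

**Case 1: $\phi(\bar\xi_1)=f_\infty$.** The infimum is finite, so $f_\infty<\infty$. For a member $\xi$ of the sequence, take Hermitian $A,B$ with spectrum $\xi$ whose average has spectrum $\gamma$. Compress them to an $(n-2)$-dimensional subspace orthogonal to a top eigenvector of each. By Cauchy interlacing, the spectra of the compressions and of their average satisfy
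$$\alpha_i'\le\xi_{i+1},\qquad\beta_i'\le\xi_{i+1},\qquad\gamma_i'\ge\gamma_{i+2}.$$
Since $\phi$ is nonnegative and nondecreasing, (S), the induction hypothesis and Lemma 1 give
$$\sum_{i\ge2}\phi(\xi_i)\ge\sum_{i=1}^{n-2}\phi\Big(\frac{\alpha_i'+\beta_i'}2\Big)\ge M_f(e^{\gamma_3},\dots,e^{\gamma_n}).$$
Along the sequence, $\phi(\xi_1)\to f_\infty\ge h(e^{\gamma_1},e^{\gamma_2})$. This proves (9).

**Case 2: $\phi(\bar\xi_1)<f_\infty$.** The sequence is bounded above and has fixed coordinate sum, so it is bounded. Hence there is a minimizer $\xi$, and all its entries satisfy $\phi(\xi_i)<f_\infty$.

Take $A,B$ with spectrum $\xi$ such that $C=(A+B)/2$ has spectrum $\gamma$. By (S), whenever Hermitian $A',B'$ have spectra $\alpha',\beta'$ and sum $2C$,
$$\sum_i\phi\Big(\frac{\alpha_i'+\beta_i'}2\Big)\ge\sum_i\phi(\xi_i).\tag{10}$$
Decompose $\mathbb C^n$ into an orthogonal sum of minimal common invariant subspaces of $A$ and $B$, which we call blocks.

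*Step 1: On each block, $A$ and $B$ together have at most two distinct eigenvalues.*

Suppose that three distinct values $x_1,x_2,x_3$ occur. Choose one occurrence of each $x_j$, in either matrix, and move it to $x_j+2y_j$, where $y$ is small and $\sum y_j=0$. By Lemma 2, unitary conjugations within the block restore the original sum. Leave the other blocks unchanged.

For small $y$, entries that started at different values do not cross. Consider the positions that $x_j$ occupies in $\xi$. On these positions one of the two ordered spectra is unchanged, and the other has a single entry moved by $2y_j$. Their average is therefore $\xi$ with one copy of each $x_j$ replaced by $x_j+y_j$. Now (10) gives (4), contradicting admissibility.

*Step 2: Every block has dimension at most two.*

By Step 1, on a block we can write
$$A=x'I+(x-x')P,\qquad B=x'I+(x-x')Q,$$
with $x>x'$ and orthogonal projections $P,Q$. If $P=0$, an eigenvector of $Q$ spans an invariant subspace. Otherwise, take an eigenvector $z$ of $PQP$ in the range of $P$. Then $\operatorname{span}\{z,Qz\}$ is invariant under both projections. Minimality gives the claim.

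On a two-dimensional block, neither projection is scalar. Hence $A$ and $B$ both have spectrum $(x,x')$ there.

*Step 3: The one-dimensional blocks combine into singletons and pairs.*

Represent a one-dimensional block by a directed edge from its $A$-eigenvalue to its $B$-eigenvalue. The full spectra of $A$ and $B$ agree, as do their spectra on each two-dimensional block. Every vertex thus has equal indegree and outdegree, so the edges split into loops and simple directed cycles.

Suppose that a cycle has distinct vertices $x_1,\dots,x_m$ with $m\ge3$. Take small $y_1,y_2,y_3$ with sum zero, and put $y_j=0$ for $j>3$. Define $z_j=2(y_1+\dots+y_j)$, so that $z_0=z_m=0$. With $x_{m+1}=x_1$, replace each block $(x_j,x_{j+1})$ by $(x_j+z_j,\ x_{j+1}-z_j)$. This preserves $C$.

On the subspace of the cycle, the new eigenvalues are $x_j+z_j$ for $A$ and $x_j-z_{j-1}$ for $B$. For small $y$ these two lists are ordered alike, and their average is $(x_j+y_j)_j$. By (S), the restriction of $C$ is the average of two matrices that both have this spectrum. Substitute those two matrices on the subspace. The full matrices then have equal spectra, obtained from $\xi$ by replacing one copy of each $x_j$ by $x_j+y_j$. Again (10) gives (4), a contradiction. Only loops and cycles of length two remain.

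*Step 4: Evaluation.*

The space is now an orthogonal sum of invariant subspaces of dimension one or two, on each of which $A$ and $B$ have equal spectra. A one-dimensional summand contributes $f(e^{\gamma_i})$ to $\sum\phi(\xi_i)$.

On a two-dimensional summand with spectrum $x>x'$, the eigenvalues $\gamma_i,\gamma_j$ of $C$ satisfy
$$\max\{\gamma_i,\gamma_j\}\le x,\qquad\gamma_i+\gamma_j=x+x'.$$
Its contribution is therefore $\phi(x)+\phi(x')\ge h(e^{\gamma_i},e^{\gamma_j})$. Summing proves (9), and with it Theorem 1. ∎

### D. Admissibility of $f_{p,q}$

Rescale so that $c=\varepsilon=1$, and put $\nu=p+q-1\in[0,q]$. For $\theta(t)=tf'(t)=\phi'(\log t)$, differentiation gives
$$\theta(t)=t^q(1+t)^{\nu-q-1}(q+\nu t)>0,$$
$$\theta'(t)=t^{q-1}(1+t)^{\nu-q-2}\big[(q-\nu t)^2+((4q+1)\nu-q)t\big].\tag{11}$$

Suppose that $x_1<x_2<x_3$ satisfy (4), and let $t_j=e^{x_j}$. Then the $\theta(t_j)$ have a common value $m>0$. By Rolle's theorem, the bracket in (11) vanishes in both $(t_1,t_2)$ and $(t_2,t_3)$. This forces
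$$0<\nu<\frac q{4q+1}\le\frac15.$$
It also shows that $d_j=\phi''(x_j)=t_j\theta'(t_j)$ satisfy $d_1,d_3>0>d_2$. We will prove
$$\frac1{d_1}+\frac1{d_2}+\frac1{d_3}>0.\tag{12}$$
This suffices. Indeed, put $v=1/d_1+1/d_3$ and $y=(1/d_1,-v,1/d_3)$. Then $\sum y_j=0$ and $\sum d_jy_j^2=vd_2(1/d_2+v)<0$, which contradicts (4).

*Counting zeros.* Extend $\theta$ to $\mathbb C\setminus(-\infty,0]$ using principal powers. Its boundary value at $-u$ from above is
$$\theta_+(u)=\begin{cases}e^{\mathrm i\pi q}\rho(u),&0<u<1,\\-e^{\mathrm i\pi\nu}\rho(u),&u>1,\end{cases}\qquad\rho(u)=u^q|1-u|^{\nu-q-1}(q-\nu u).$$
This never equals $m$. Use the positively oriented boundary of the slit disk of radius $N$, with disks of radius $\delta$ about $0$ and $-1$ removed. Along its upper half, the argument of $\theta-m$ has the following limiting increments as $N\to\infty$ and $\delta\to0$.

| Part of the contour | Behavior | Increment |
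|---|---|---|
| Large arc | $\theta(z)\sim\nu z^\nu$ | $\pi\nu$ |
| From $-N$ to $-1-\delta$ | $\theta-m$ traverses the line $-m+e^{\mathrm i\pi\nu}\mathbb R$ downward | $\pi$ |
| Arc about $-1$ | $\theta(z)\sim\text{const}\cdot(1+z)^{\nu-q-1}$ | $\pi(q+1-\nu)$ |
| From $-1+\delta$ to $-\delta$ | $\theta-m$ goes from $e^{\mathrm i\pi q}\infty$ to $-m$ along a ray | $\pi(1-q)$ |
| Arc about $0$ | $\theta-m\to-m$ | $0$ |

The increments sum to $3\pi$. By conjugate symmetry, the total along the full contour is $6\pi$. The argument principle shows that $t_1,t_2,t_3$ are the only zeros of $\theta-m$ in the slit plane.

*Summing residues.* Integrate $F(z)=1/(z(\theta(z)-m))$ along the same contour and divide by $2\pi\mathrm i$. The residue at $t_j$ is $1/d_j$. In the limit, the large circle contributes zero because $F=O(|z|^{-1-\nu})$. The arcs about $-1$ contribute zero because $F\to0$ there. The clockwise circle about $0$ contributes $1/m$. Combining the two sides of the cut gives
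$$\sum_{j=1}^3\frac1{d_j}=\frac1m+\frac1\pi\int_0^\infty\frac{\operatorname{Im}\theta_+(u)}{|\theta_+(u)-m|^2}\,\frac{du}u.$$

The integrand is negative only for $1<u<q/\nu$. On this interval $\rho>0$ and $\operatorname{Im}\theta_+=-\rho\sin\pi\nu$, while
$$|\theta_+-m|^2=\rho^2+m^2+2\rho m\cos\pi\nu\ge2\rho m.$$
Therefore
$$m\sum_{j=1}^3\frac1{d_j}\ge1-\frac{\sin\pi\nu}{2\pi}\log\frac q\nu\ge1-\frac\nu2\log\frac1\nu\ge1-\frac1{2e}>0.$$
This proves (12). ∎

### E. Proof of Corollary 1

Use unit scale, so that $f_\infty=1$. Fix $a\ge b>0$. For $s\ge a$, put $H(s)=f(s)+f(ab/s)$ and $u=s+ab/s$. Then $u$ increases with $s$, and $H(s)\to1$ as $s\to\infty$.

- For Geman, $H=1+(ab-1)/(1+ab+u)$ is monotone.
- For capped $\ell_1$ and MCP, $H\ge1$ when $s\ge1$. When $a\le s\le1$, it equals $u$ and $2u-u^2+2ab$, respectively. Both are concave in $u$.
- For Laplace, write $s=\sqrt{ab}\,e^d$. The sign of $H'$ is that of $d-\sqrt{ab}\sinh d$. For $d>0$, this changes sign at most once, from positive to negative.

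In every case $H(s)\ge\min\{H(a),1\}$. With (8), this gives $h(a,b)=\min\{f(a)+f(b),1\}$, which also holds for $b=0$.

A partition with $m$ pairs charged $1$ costs at least $m+\sum_{i>2m}f(\sigma_i)$. This is at least the right side of (6). Pairing consecutive singular values attains that value. ∎

### F. Proof of Theorem 3

For statement 1, (8) gives $1/2\le\kappa_f\le1$. Bounding each pair in Theorem 1 gives the two inequalities. A matrix with nonzero singular values $a,b$ has $R_f=h(a,b)$, which proves optimality.

For statement 2, take $c=1$. Since $f(a)\to1$ for each fixed $a>0$, it suffices to prove $h(a,b)\to\min\{2,\tau\}$ for fixed $a,b>0$.

For the upper bound, $h\le f(a)+f(b)\to2$. The pair $t=p\varepsilon$, $s=ab/t$ is eventually feasible. It satisfies $f(t)\le p\to0$ and $f(s)\le s^p\to\tau$.

For the lower bound, take any sequence of feasible pairs. Since $s\ge\max\{a,b\}$, we have $f(s)=(1+o(1))s^p$. Along a subsequence on which $t/\varepsilon$ is bounded, the relation $s=ab/t$ gives $\liminf s^p\ge\tau$. Along a subsequence on which $t/\varepsilon\to\infty$, we have $f(t)=(1+o(1))t^p$ and $s^p+t^p\ge2(ab)^{p/2}\to2$. Every subsequence has a further subsequence of one of these two types. ∎

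### G. Proof of Theorem 4

Here $\phi(x)=\min_{j=0,1,2}(j+e^{x-j})\ge1+x$, with equality exactly for $x\in\{0,1,2\}$. The infimum in (7) is attained, because $\phi\ge0$, $\phi(x)\to\infty$ as $x\to\infty$, and the coordinate sum is fixed. Consequently,
$$R_f(\operatorname{diag}e^\gamma)\ge\sum_i(1+\gamma_i),\tag{13}$$
with equality exactly when $\mathcal K(\gamma)$ contains a vector with entries in $\{0,1,2\}$. In particular, the inequality is strict if $\sum\gamma_i$ is not an integer.

Let $A=\operatorname{diag}(2I_k,I_k,0_k)$, with spectrum $\xi$. Let $S$ be real and skew-symmetric, with zero diagonal blocks and upper blocks $S_{12}=I$, $S_{13}=D$ and $S_{23}=J$. Here $D=\operatorname{diag}(1,\dots,k)$ and $J$ is the all-ones matrix.

A Hermitian $Z$ commuting with $A$ has the form $\operatorname{diag}(Z_1,Z_2,Z_3)$. If it also commutes with $[S,A]$, then
$$Z_1=Z_2,\qquad Z_1D=DZ_3,\qquad Z_2J=JZ_3.$$
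The middle equation and its adjoint give $Z_1D^2=D^2Z_1$. Thus $Z_1$ is diagonal and equals $Z_3$. The last equation then makes $Z$ scalar.

Hence the linear map $Z\mapsto([Z,A],[Z,W])$ is injective on traceless Hermitian matrices for $W=[S,A]$, and so for all nearby $W$. Put $B=e^{\eta S}Ae^{-\eta S}$. Since $(B-A)/\eta\to[S,A]$, the pair $(A,B)$ is irreducible for small $\eta>0$.

By Lemma 2, every vector $\gamma$ with sum $3k$ that is close enough to the spectrum of $(A+B)/2$ satisfies $\xi\in\mathcal K(\gamma)$ after ordering. Choose such a $\gamma$ with no nonempty proper subset having an integer sum. This excludes only countably many proper affine subspaces of the hyperplane $\sum\gamma_i=3k$.

For $X=\operatorname{diag}e^\gamma$, equality holds in (13). For every nonempty proper group of its diagonal entries, (13) is strict. Summing over the groups proves the theorem. ∎
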